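# Divergence measures: a fourth-moment proof of the wavelet limit theorems, with a corrected smoothness range

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The $L_2$, Kullback–Leibler, Tsallis and Rényi divergences between two densities $f$ and $g$ are all built from integrals of the form

$$J(f,g)=\int_D\phi(f(x),g(x))\,dx .$$

Ba and Lo [1] estimate such an integral, for compact $D\subset\mathbb R$ and $\phi$ of class $C^2$, by inserting linear wavelet estimators $f_n,g_n$ of resolution $2^j\asymp n^{1/4}$. The densities lie in the Besov space $B^t_{\infty,\infty}(\mathbb R)$. Their main result, Theorems 2 and 3 of [1], consists of an almost sure error bound and a central limit theorem.

This paper derives both from one fourth-moment computation. One correction is necessary. The central limit theorem is claimed in [1] for $t>1/2$, but at this resolution it holds in general only for $t>1$.

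### 1.1. Divergence measures in the fitting problem

If one density is known and the other is sampled, the estimator is $J(f_n,g)$ or $J(f,g_n)$. This is the subject of Theorem 2.

### 1.2. Divergence measures in the comparison problem

If both densities are sampled, the estimator is $J(f_n,g_n)$. This is the subject of Theorem 3. A single proof covers both problems, and also paired samples.

### 1.3. Related work

The paper [1] and its sequel [2] rely on the sup-norm rates of Giné and Nickl [3]. Those rates rest on Vapnik–Červonenkis entropy bounds, moment bounds for empirical processes, Talagrand's inequality and a blocking argument. Giné and Nickl note that on compact sets finite-dimensional tools, such as Bernstein's inequality, suffice. For kernel estimators, Mason, Nadaraya and Sokhadze [5] obtain strong consistency and central limit theorems for integral functionals from McDiarmid's inequality.

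The outline used below is classical. One linearizes, bounds a quadratic remainder, and splits the linear term into a fluctuation and a bias. See Goldstein and Messer [6], Bickel and Ritov [7], and the account of Ichimura and Newey [8]. Bounding the bias through the sums $\sum_k|\langle h,\psi_{lk}\rangle|$ is a device of Giné and Nickl [3, 4]. The use of fourth moments for almost sure convergence goes back to Cantelli.

The simplification comes from bounding a maximum of coefficients by their sum of fourth powers. In a few lines this gives

$$\mathbb E\|f_n-\mathbb Ef_n\|_\infty^4=O(n^{-5/4}).$$

This bound is summable, which yields the almost sure statement. It is also $o(1/n)$, which removes the remainder in the central limit theorem. No exponential inequality, entropy bound, blocking or triangular-array limit theorem is needed. The argument does not recover the sharp rate of $\|f_n-f\|_\infty$ from [3], which the two theorems do not assert.

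Under the conditions of Section 2, we prove the following.

a) The almost sure bounds of [1] hold, with the same constants, for every $t>0$.

b) For every $t>0$, the estimators are asymptotically normal once an explicit deterministic bias is subtracted.

c) The bias is negligible if $t>1$, under a boundary condition weaker than the one used in the proofs of [1]. For each $t\le1$ there is an example in which it is not negligible.

d) For $1/2<t\le1$, under the same boundary condition, a finer resolution restores asymptotic normality around $J(f,g)$.

Section 2 states the results and Section 3 gives two applications. The complete proof of the main theorems is in Subsections 4.1 and 4.2. The rest of Section 4 concerns the range $t\le1$.

## 2. RESULTS

### 2.1. General conditions

Let $f,g$ be bounded continuous densities on $\mathbb R$, and let $X\sim f$ and $Y\sim g$. The following condition is always in force.

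**C-$\phi$.** The set $D$ is compact, and $\phi$ is of class $C^2$ on an open set containing $\{(f(x),g(x)):x\in D\}$.

For $i=1,2$, let $h_i=\partial_i\phi(f,g)$ on $D$ and $h_i=0$ off $D$. Put

$$A_i=\int|h_i|,\qquad \sigma_1^2=\operatorname{Var}h_1(X),\qquad \sigma_2^2=\operatorname{Var}h_2(Y).$$

The next condition is used only to bound the bias.

**C-$h$.** Either $D$ is a finite union of intervals, or $h_1$ and $h_2$ are continuous on $\mathbb R$.

When only one density is estimated, C-$h$ concerns only the corresponding $h_i$.

**Remark 1.** These conditions are weaker than those of [1]. The proof of asymptotic normality there assumes $h_i\in B^t_{\infty,\infty}(\mathbb R)$, which implies C-$h$. Assumption 4 of [1] asks that the domain contain the supports of $f,g$ and that $f,g$ be bounded below on it. Continuous densities on $\mathbb R$ cannot satisfy both requirements, and C-$\phi$ accommodates either one. If $\phi\in C^2(\mathbb R^2)$, as in the main theorems of [1], every compact $D$ is allowed. If $\phi\in C^2((0,\infty)^2)$, it suffices that $f,g>0$ on $D$.

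### 2.2. Wavelet setting

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2(\mathbb R)$ and $\rightsquigarrow$ for convergence in law. Sup-norms are essential suprema. The letter $C$ denotes constants independent of $n,j,k,l$.

**Assumption 1.** The functions $\varphi,\psi$ are the father and mother wavelets of an orthonormal multiresolution analysis. They are bounded, they vanish outside $[-L,L]$ for some integer $L$, and $\int\psi=0$.

Set $\varphi_{lk}=2^{l/2}\varphi(2^l\cdot-k)$ and $\psi_{lk}=2^{l/2}\psi(2^l\cdot-k)$. Let $K_j$ be the orthogonal projection onto the closed span of $(\varphi_{jk})_{k\in\mathbb Z}$. Its kernel is $K_j(x,y)=\sum_k\varphi_{jk}(x)\varphi_{jk}(y)$, and for $u\in L_2$,

$$u-K_ju=\sum_{l\ge j}\sum_k\langle u,\psi_{lk}\rangle\psi_{lk}\longrightarrow0\quad\text{in }L_2 .\tag{2.1}$$

Both $\varphi_{lk}$ and $\psi_{lk}$ vanish outside $I_{lk}=2^{-l}[k-L,k+L]$. For fixed $l$, a point lies in at most $2L+1$ of these intervals. Hence

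$$\sum_k\big(|\varphi_{lk}|+|\psi_{lk}|\big)\le C2^{l/2}.\tag{2.2}$$

**Assumption 2.** For some $t>0$, the densities lie in the Hölder–Zygmund space $B^t_{\infty,\infty}(\mathbb R)$, with

$$|\langle f,\psi_{lk}\rangle|+|\langle g,\psi_{lk}\rangle|\le C2^{-l(t+1/2)},\qquad l\ge0,\ k\in\mathbb Z.\tag{2.3}$$

This coefficient bound is the one by which [1] defines the space. Members of the space are Lipschitz if $t>1$ and $t$-Hölder if $t<1$. Summing a geometric series in (2.1)–(2.3) gives

$$\|f-K_jf\|_\infty+\|g-K_jg\|_\infty\le C2^{-jt}.\tag{2.4}$$

**Assumption 3.** The resolution level $j=j_n$ satisfies $2^j\asymp n^{1/4}$.

The $p$-variation hypothesis on $\varphi$ made in [1] is not needed.

**Definition 1.** Let $(X_i)$ and $(Y_i)$ be independent sequences of i.i.d. copies of $X$ and $Y$, with empirical measures $\mathbb P_{n,X}$ and $\mathbb P_{n,Y}$. The linear wavelet estimators are

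$$f_n(x)=\frac1n\sum_{i=1}^nK_j(x,X_i),\qquad g_n(x)=\frac1n\sum_{i=1}^nK_j(x,Y_i).$$

Their means are $K_jf$ and $K_jg$. Their errors on $D$ are

$$a_n=\|(f_n-f)1_D\|_\infty,\qquad b_n=\|(g_n-g)1_D\|_\infty,\qquad c_n=a_n\vee b_n.$$

We read $0/0$ as $0$. An estimator of $J$ is set to $0$ when its integral is undefined. The proof shows that, under Assumptions 1–3, this almost surely happens only finitely often.

**Theorem 1.** *Under Assumption 1, for any bounded density $f$ and $1\le2^j\le n$,*

$$\mathbb E\|f_n-K_jf\|_\infty^4\le C\,2^{3j}n^{-2},$$

*where $C$ depends only on the wavelets and on $\|f\|_\infty$.*

### 2.3. Main results

#### 2.3.1. One side estimation

**Theorem 2.** *Assume C-$\phi$ and Assumptions 1–3.*

- ***Consistency.*** *Almost surely,*
$$\limsup_{n\to\infty}\frac{|J(f_n,g)-J(f,g)|}{a_n}\le A_1,\qquad \limsup_{n\to\infty}\frac{|J(f,g_n)-J(f,g)|}{b_n}\le A_2 .$$

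- ***Asymptotic normality.*** *We have*
$$\sqrt n\big(J(f_n,g)-J(K_jf,g)\big)\rightsquigarrow N(0,\sigma_1^2),\qquad \sqrt n\big(J(f,g_n)-J(f,K_jg)\big)\rightsquigarrow N(0,\sigma_2^2).$$
*If $t>1$ and C-$h$ holds, both centerings may be replaced by $J(f,g)$.*

#### 2.3.2. Two sides estimation

**Theorem 3.** *Assume C-$\phi$ and Assumptions 1–3.*

- ***Consistency.*** *Almost surely, $c_n\to0$ and*
$$\limsup_{n\to\infty}\frac{|J(f_n,g_n)-J(f,g)|}{c_n}\le A_1+A_2 .$$

- ***Asymptotic normality.*** *We have*
$$\sqrt n\big(J(f_n,g_n)-J(K_jf,K_jg)\big)\rightsquigarrow N(0,\sigma_1^2+\sigma_2^2).$$
*If $t>1$ and C-$h$ holds, the centering may be replaced by $J(f,g)$.*

In [1] the variances are written as $\operatorname{Var}K_{j_n}h_1(X)$ and $\operatorname{Var}K_{j_n}h_2(Y)$. These converge to $\sigma_1^2$ and $\sigma_2^2$, by (2.1) and the boundedness of $f,g$.

In each of the three cases, let $B_n$ be the displayed centering minus $J(f,g)$. Since $B_n$ is deterministic, the limit law claimed in [1] holds **if and only if** $\sqrt nB_n\to0$. The next result therefore shows that the restriction $t>1$ cannot be relaxed.

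**Proposition 1.** *Let $0<t\le1$, $\phi(s,r)=(s-r)^2$ and $2^j\asymp n^{1/4}$, and use Daubechies wavelets of class $C^2$. There are compactly supported densities $f,g$ and a compact interval $D$ such that $f,g,h_1,h_2\in B^t_{\infty,\infty}(\mathbb R)$ and*

$$-\sqrt nB_n\asymp n^{(1-t)/2},$$

*both for $J(f_n,g)$ and for $J(f_n,g_n)$. One may choose $D$ either to contain both supports or so that $f,g>0$ on $D$.*

The rest of the range $t>1/2$ is recovered by changing the resolution.

**Proposition 2.** *Assume C-$\phi$, C-$h$ and Assumptions 1–2, with $1/2<t\le1$. Let $2^j\asymp n^\gamma$, where $1/(4t)<\gamma<1/2$. Then the three normal limits of Theorems 2 and 3 hold with centering $J(f,g)$.*

### 2.4. Particular cases

Let $D$ be a compact interval of positive length, and take all integrals over $D$. Except in the $L_2$ case, suppose that $f,g>0$ on $D$. Then C-$\phi$ and C-$h$ hold for the following functionals.

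| Functional | $\phi(s,r)$ | $h_1$ on $D$ | $h_2$ on $D$ |
|---|---|---|---|
| Hellinger integral $I$ | $s^\alpha r^{1-\alpha}$ | $\alpha(f/g)^{\alpha-1}$ | $(1-\alpha)(f/g)^\alpha$ |
| Kullback–Leibler | $s\log(s/r)$ | $1+\log(f/g)$ | $-f/g$ |
| $L_2$ | $(s-r)^2$ | $2(f-g)$ | $2(g-f)$ |

For $\alpha\ne1$, the Tsallis and Rényi functionals are $(I-1)/(\alpha-1)$ and $(\log I)/(\alpha-1)$. By the mean value theorem, Theorems 2 and 3 carry over to them. The functions $h_i$ of the first row are then divided by $\alpha-1$ and by $(\alpha-1)I(f,g)$, respectively.

## 3. Applications

In this section we assume C-$\phi$, C-$h$ and Assumptions 1–3, with $t>1$.

### 3.1. Confidence intervals

Define $\hat\sigma_1^2$ by replacing $f,g$ with $f_n,g_n$ throughout the formula $\sigma_1^2=\int h_1^2f-(\int h_1f)^2$. Define $\hat\sigma_2^2$ likewise. Both are strongly consistent because $c_n\to0$ almost surely. If $\sigma_1^2+\sigma_2^2>0$, the interval

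$$J(f_n,g_n)\pm z\sqrt{(\hat\sigma_1^2+\hat\sigma_2^2)/n}$$

therefore covers $J(f,g)$ with probability tending to $\mathbb P(|N(0,1)|\le z)$. The positivity condition fails, for example, for the $L_2$ divergence when $f=g$.

### 3.2. Paired samples

Expansion (4.3) below does not use independence between the two samples. Thus Theorem 3 also holds for i.i.d. pairs $(X_i,Y_i)$, with limiting variance $\operatorname{Var}(h_1(X)+h_2(Y))$.

## 4. PROOFS

### 4.1. Proof of Theorem 1

We have $f_n-K_jf=\sum_k\xi_k\varphi_{jk}$, where $\xi_k$ is the average of $n$ independent copies of $W_k=\varphi_{jk}(X)-\mathbb E\varphi_{jk}(X)$. Put $v_k=\mathbb EW_k^2$, so that $v_k\le\int\varphi_{jk}^2f$. From $\|\varphi_{jk}\|_2=1$ and (2.2),

$$v_k\le\|f\|_\infty,\qquad \sum_kv_k\le C2^j,\qquad W_k^2\le C2^j\le Cn .$$

Expanding the fourth power of the average gives

$$\mathbb E\xi_k^4=\frac{\mathbb EW_k^4+3(n-1)v_k^2}{n^3}\le\frac{Cv_k}{n^2}.$$

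By (2.2) again,

$$\mathbb E\|f_n-K_jf\|_\infty^4\le C2^{2j}\,\mathbb E\sup_k\xi_k^4\le C2^{2j}\sum_k\mathbb E\xi_k^4\le C2^{3j}n^{-2}.\qquad\square$$

### 4.2. Proof of Theorems 2 and 3

We first prove Theorem 3. Write

$$F=(f,g),\qquad F_n=(f_n,g_n),\qquad \bar F_n=(K_jf,K_jg),\qquad Z_n=\|F_n-\bar F_n\|_\infty .$$

Theorem 1 and Assumption 3 give $\mathbb EZ_n^4=O(n^{-5/4})$. Hence $\mathbb E\sum_nZ_n^4<\infty$ and $\mathbb E(\sqrt nZ_n^2)^2\to0$, so

$$Z_n\to0\ \text{ a.s.},\qquad Z_n^2=o_P(n^{-1/2}).\tag{4.1}$$

Together with (2.4), this shows that $\bar F_n\to F$ uniformly and that $c_n\to0$ almost surely.

Choose $\eta>0$ so that the closed $\eta$-neighborhood of the compact set $F(D)$ lies in the open set of C-$\phi$. The second derivatives of $\phi$ are bounded on this neighborhood. For pairs of functions $U,V$ within $\eta$ of $F$ on $D$, Taylor's formula therefore gives

$$\Big|J(V)-J(U)-\int_D\nabla\phi(U)\cdot(V-U)\Big|\le C\int_D|V-U|^2.\tag{4.2}$$

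Almost surely, for large $n$, this applies to any two of $F,\bar F_n,F_n$. The three choices give the three assertions.

**Consistency: $(U,V)=(F,F_n)$.** We obtain

$$|J(F_n)-J(F)|\le A_1a_n+A_2b_n+Cc_n^2 .$$

Divide by $c_n$ and use $c_n\to0$.

**Asymptotic normality: $(U,V)=(\bar F_n,F_n)$.** By (4.1), the right side of (4.2) is $o_P(n^{-1/2})$. Let $h_{i,n}=\partial_i\phi(\bar F_n)$ on $D$ and $h_{i,n}=0$ off $D$. Then $h_{i,n}\to h_i$ uniformly, and hence in $L_2$. Since the kernel is symmetric, the first linear term is

$$\langle h_{1,n},f_n-K_jf\rangle=(\mathbb P_{n,X}-\mathbb P_X)(K_jh_{1,n}).$$

Replacing $K_jh_{1,n}$ by $h_1$ changes this term by a centered variable whose variance is at most

$$\frac{\|f\|_\infty}{n}\|K_jh_{1,n}-h_1\|_2^2\le\frac{\|f\|_\infty}{n}\big(\|h_{1,n}-h_1\|_2+\|K_jh_1-h_1\|_2\big)^2=o(1/n).$$

The same argument applies to the second linear term. Thus

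$$J(F_n)-J(\bar F_n)=(\mathbb P_{n,X}-\mathbb P_X)h_1+(\mathbb P_{n,Y}-\mathbb P_Y)h_2+o_P(n^{-1/2}).\tag{4.3}$$

The ordinary central limit theorem, applied to the bounded i.i.d. variables $h_1(X_i)+h_2(Y_i)$, gives the stated limit.

**Bias: $(U,V)=(F,\bar F_n)$.** By (4.2) and (2.4),

$$|B_n|\le|\langle h_1,f-K_jf\rangle|+|\langle h_2,g-K_jg\rangle|+C2^{-2jt}.$$

Since $\int\psi=0$, we have $|\langle h_i,\psi_{lk}\rangle|\le C2^{-l/2}\operatorname{osc}(h_i,I_{lk})$, where osc denotes supremum minus infimum. So (2.1) and (2.3) give

$$|B_n|\le C\sum_{i=1,2}\ \sum_{l\ge j}2^{-l(t+1)}\sum_k\operatorname{osc}(h_i,I_{lk})+C2^{-2jt}.\tag{4.4}$$

Now assume $t>1$ and C-$h$. The map $F$ is Lipschitz, and $\partial_i\phi$ is Lipschitz on the compact set $F(D)$, so $h_i$ is Lipschitz on $D$. If $D$ is a finite union of intervals, $h_i$ is piecewise Lipschitz on $\mathbb R$. If $h_i$ is continuous, it vanishes on $\partial D$ and is therefore Lipschitz on $\mathbb R$. In either case $h_i$, having compact support, has finite total variation $\mathrm{TV}(h_i)$.

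The intervals $I_{lk}$ with $k$ in one residue class modulo $2L$ have disjoint interiors. Hence $\sum_k\operatorname{osc}(h_i,I_{lk})\le2L\,\mathrm{TV}(h_i)$, and (4.4) yields

$$|B_n|\le C2^{-j(t+1)}\le Cn^{-(t+1)/4}=o(n^{-1/2}).$$

This proves Theorem 3.

For Theorem 2, run the same argument with $F_n=(f_n,g)$ and $\bar F_n=(K_jf,g)$. All terms from the second coordinate vanish, and $c_n$ becomes $a_n$. The case of $J(f,g_n)$ is symmetric. $\square$

### 4.3. Proof of Proposition 1

We use the standard characterization of Hölder–Zygmund spaces ([9, Chapter 9]; see also [3, Definition 1 and Remark 1]). For compactly supported $C^2$ wavelets and $0<s<2$, a bounded continuous function $u$ lies in $B^s_{\infty,\infty}(\mathbb R)$ if and only if $\sup_{l\ge0,k}2^{l(s+1/2)}|\langle u,\psi_{lk}\rangle|<\infty$.

Put

$$u=\sum_{l\ge0}2^{-l(t+1/2)}\sum_{k=0}^{2^l-1}\psi_{lk}.$$

The series converges uniformly by (2.2), and all its terms vanish outside $D_0=[-L,L+1]$. Thus $u\in B^t_{\infty,\infty}(\mathbb R)$ and $\int u=0$. Moreover $K_ju$, which is the partial sum over $l<j$, also vanishes outside $D_0$.

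Let $g$ be a smooth compactly supported density that is positive on $D_0$. For small $\varepsilon>0$, the function $f=g+\varepsilon u$ is also a density that is positive on $D_0$. Let $D$ be any compact interval containing $D_0$. Then $h_1=-h_2=2\varepsilon u$.

For $J(f_n,g_n)$, Parseval's identity gives

$$B_n=\varepsilon^2\big(\|K_ju\|_2^2-\|u\|_2^2\big)=-\varepsilon^2\sum_{l\ge j}2^{-2lt},$$

so $-B_n\asymp2^{-2jt}\asymp n^{-t/2}$.

For $J(f_n,g)$, write $K_jf-g=\varepsilon K_ju+(K_jg-g)$. The two summands are orthogonal on $\mathbb R$, and hence on $D$, because the first vanishes off $D$. So the bias differs from the previous one by $\int_D(K_jg-g)^2$. Applying (2.4) to $g$ with exponent $3/2$ shows that this is $O(2^{-3j})=o(2^{-2jt})$. $\square$

### 4.4. Proof of Proposition 2

Lowering $t$ slightly if necessary, we may assume $t<1$ while keeping $\gamma>1/(4t)$. Theorem 1 gives $Z_n\to0$ in probability, so (4.2) applies to $(\bar F_n,F_n)$ with probability tending to one. In the notation of Subsection 4.1,

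$$\mathbb E\|f_n-K_jf\|_2^2=\frac1n\sum_kv_k\le\frac{C2^j}{n}=o(n^{-1/2}),$$

and likewise for $g_n$. The remainder in (4.2) is therefore still $o_P(n^{-1/2})$, and (4.3) follows as before.

The argument after (4.4) now shows that $h_i$ is piecewise $t$-Hölder, with finitely many pieces and compact support. Only $O(2^l)$ intervals $I_{lk}$ meet $D$. On all but a bounded number of them, the oscillation of $h_i$ is $O(2^{-lt})$. Hence $\sum_k\operatorname{osc}(h_i,I_{lk})\le C2^{l(1-t)}$, and (4.4) gives

$$|B_n|\le C2^{-2jt}\le Cn^{-2\gamma t}=o(n^{-1/2}).$$

The one-sample cases follow as at the end of Subsection 4.2. $\square$
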